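\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ND}{N_{\mathrm D}}
\newcommand{\NR}{N_{\mathrm R}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\bf Sharp limits of re-orthogonalization in OEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}\quad
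The OEM algorithm completes a regression matrix to an orthogonal one and then iterates. We
determine how many iterations can be saved by choosing a new completion at every step. Let
$\kappa$ be the smallest condition number of the Gram matrix over all scalings of the columns.
The best fixed completion reduces the error in the fitted values by a factor $\eps$ in about
$\kappa\log(1/\eps)$ iterations. For every design, any sequence of completions that does not
depend on the response needs at least $\kappa(1-\eps)/(1+\eps)$ iterations on its worst
response. If the sequence may depend on the response in any way, the bound is divided by
$\pi/2$ for designs of full column rank, and by $(2+o(1))\log\nu$ for designs of large rank
deficiency $\nu$. For each $\eps\in(0,1)$ we construct designs that attain these bounds
asymptotically. We also give arbitrarily ill-conditioned designs with five predictors on which
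a response-independent sequence, updating subsets of the coefficients, finds the least squares
estimator exactly in $O(\kappa)$ iterations. The lower bounds cover coordinate descent in any
order, and they persist under the lasso, SCAD and MCP penalties.}

\medskip
\noindent KEY WORDS: Convergence rate; Coordinate descent; Data augmentation; Diagonal
preconditioning; Grothendieck inequality; Orthogonal design.

\section{INTRODUCTION}\label{sec:intro}

Let $X$ be an $n\times p$ regression matrix with nonzero columns $x_1,\ldots,x_p$, and let
$\hat\beta$ minimize $\|y-X\beta\|^2$ for a response $y\in\R^n$. The orthogonalizing EM (OEM)
algorithm of Xiong, Dai, and Qian (2011) appends rows $\Delta$ to $X$ so that
$D=X'X+\Delta'\Delta$ is diagonal. It treats the new responses as missing, in the manner of
Healy and Westmacott (1956), which leads to the iteration
\begin{equation}\label{oem}
\beta^{(k)}=\beta^{(k-1)}+D^{-1}X'(y-X\beta^{(k-1)}).
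\end{equation}
Those authors compute the convergence rate when $D$ is a multiple of the identity. Their
construction also contains a free diagonal scaling, and they propose a hybrid algorithm that
applies OEM to one group of coefficients at a time.

These freedoms suggest a more flexible method, which orthogonalizes afresh at each iteration,
possibly for a subset of the columns and possibly after looking at the response. We call this
\emph{re-orthogonalization}. Changing the augmentation between iterations is a standard way to
speed up EM (Fessler and Hero 1994; Meng and van Dyk 1997), and changing a quadratic majorizer
is standard in optimization (Chouzenoux, Pesquet, and Repetti 2014). We ask how much OEM can
gain from it.

The best fixed $D$ has rate $1-1/\kappa$, where $\kappa=\kappa(X)$ is the optimally scaled
condition number (Forsythe and Straus 1955; Qu et al.\ 2022). Count the iterations needed to
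reduce $\|X(\beta^{(k)}-\hat\beta)\|$ by a factor $\eps$ for the worst response. Let $\ND$ be
the least possible count when the completions depend only on the design. Let $\NR$ be the least
possible count when they may also depend on the response, and hence on $\hat\beta$ itself. For
every $X$ of full column rank and every $\eps\in(0,1)$, we prove that
\begin{equation}\label{main}
\ND\geqslant\frac{1-\eps}{1+\eps}\,\kappa,\qquad
\frac2\pi\cdot\frac{1-\eps}{1+\eps}\,\kappa\leqslant\NR\leqslant\ND
\leqslant\lceil\kappa\log(1/\eps)\rceil .
\end{equation}
Three further results show what can and cannot be improved in (\ref{main}).
1.~\emph{Sharpness}: For each $\eps$, each of the three coefficients of $\kappa$ is approached
along a sequence of designs with $\kappa\to\infty$. The designs that attain the lower bounds
are our main construction. They contain auxiliary columns that store part of the residual
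during the early iterations and use it to drive the later ones.
2.~\emph{Aliasing}: If $\nu=p-\mathrm{rank}(X)>0$, then $\pi/2$ is replaced by a sharp constant
$K_\nu$, and $K_\nu=(2+o(1))\log\nu$ as $\nu\to\infty$. Thus, at a fixed accuracy, knowledge of
the response can give an unbounded speedup only through linear dependencies among the columns.
3.~\emph{Finite termination}: On an explicit family of designs with $p=5$ and
$\kappa\to\infty$, the exact estimator is reached in $O(\kappa)$ iterations, provided that an
iteration may leave some coefficients unchanged.

Earlier work on varying diagonal steps has mainly given upper bounds. Kunstner et al.\ (2023)
and Gao et al.\ (2024) adapt the steps so as to compete with the best fixed diagonal matrix.
Their steps need not come from a completion, so our lower bounds do not apply to their methods.
Nutini et al.\ (2015) give upper bounds for greedy coordinate descent. Sun and Ye (2021) prove
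a lower bound for the cyclic order on a particular family of matrices. The lower bounds in
(\ref{main}) hold for each design and for all selection rules at once.

Our proofs borrow three ideas. Lemma~\ref{lm:union} is a form of the quantum union bound (Gao
2015; O'Donnell and Venkateswaran 2022). The number $\pi/2$ comes from the little Grothendieck
inequality (Grothendieck 1953; Nesterov 1998). On general subspaces, Nemirovski, Roos, and
Terlaky (1999) replace it by a logarithm of the number of constraints, which here is $p$; our
Theorem~\ref{th:K} depends only on $\nu$. Finally, the constructions use the fact that many
nearby projections rotate a vector with little loss of length. This is familiar in quantum
measurement (Aharonov and Vardi 1980) and in the study of divergent products of projections
(Kopeck\'a and M\"uller 2014).

Section~\ref{sec:re} defines re-orthogonalization. Section~\ref{sec:lower} proves the lower
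bounds, and Section~\ref{sec:attain} constructs designs that attain them.
Section~\ref{sec:finite} treats finite termination. Section~\ref{sec:ext} covers penalties and
over-relaxation, and Section~\ref{sec:disc} discusses the scope of the results.

\section{RE-ORTHOGONALIZATION}\label{sec:re}

Let $\cH$ be the column space of $X$. For $w\in[0,\infty)^p$, consider the operator
\[
M(w)=\sum_{j=1}^pw_jx_jx_j'\quad\text{on }\cH .
\]
Write $A\preceq B$ when $B-A$ is positive semidefinite. A diagonal matrix $D$ equals
$X'X+\Delta'\Delta$ for some $\Delta$ exactly when $X'X\preceq D$. With $D^{-1}=\diag(w)$, this
is the condition $M(w)\preceq I$.

\begin{definition}
A vector $w\in[0,\infty)^p$ is \emph{admissible} if $M(w)\preceq I$. A \emph{schedule} of
length $k$ is a sequence $w^{(1)},\ldots,w^{(k)}$ of admissible vectors. Its $t$th iteration is
(\ref{oem}) with $\diag(w^{(t)})$ in place of $D^{-1}$.
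\end{definition}

The admissible vectors form a compact convex set. Those with positive entries correspond to
the orthogonal completions of $X$. A zero entry holds the corresponding coefficient fixed.

\begin{example}
If $w_j=\|x_j\|^{-2}$ and the other entries vanish, then $I-M(w)$ is the orthogonal projection
onto $x_j^\perp$. We call this a \emph{coordinate step} on $x_j$. Coordinate descent in any
order is therefore a schedule. So is the hybrid algorithm mentioned in
Section~\ref{sec:intro}, when its inner iterations are counted.
\end{example}

The error $e_k=X(\beta^{(k)}-\hat\beta)$ satisfies
\begin{equation}\label{prod}
e_k=\big(I-M(w^{(k)})\big)\cdots\big(I-M(w^{(1)})\big)e_0,
\end{equation}
and $\|e_k\|^2$ is the excess residual sum of squares. For any starting point, $e_0$ ranges
over all of $\cH$ as $y$ varies.

\begin{definition}
Let $0\leqslant\eps<1$. Define $\ND(X,\eps)$ as the least $k$ such that one schedule of length
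$k$ gives $\|e_k\|\leqslant\eps\|e_0\|$ for all $e_0\in\cH$. Define $\NR(X,\eps)$ as the least
$k$ such that, for each $e_0\in\cH$, some schedule of length $k$ gives this inequality.
\end{definition}

Define $\kappa=\kappa(X)$ by
\begin{equation}\label{kappa}
1/\kappa=\max\{\lambda_{\min}(M(w)):\ w\text{ is admissible}\},
\end{equation}
where eigenvalues are taken on $\cH$. Equivalently, $\kappa$ is the infimum, over scalings of
the columns, of the ratio of the extreme nonzero eigenvalues of the Gram matrix. Repeating a
maximizer of (\ref{kappa}) gives $\|e_k\|\leqslant(1-1/\kappa)^k\|e_0\|$, which proves the
upper bound in (\ref{main}). On some designs nothing substantially better is possible.

\begin{example}\label{ex:nogain}
Let $X'X=A=I-(1-\delta)\mathbf 1\mathbf 1'/p$, with $p\geqslant2$ and $0<\delta<1/2$. Taking
$w=\mathbf 1$ shows that $\kappa\leqslant1/\delta$. Every admissible $w$ has
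$w_j\leqslant1/A_{jj}\leqslant p/(p-1)$. Hence $I-\diag(w)A$ has nonnegative entries, and its
row sums are at least $\theta=1-\delta p/(p-1)$. If $\beta^{(0)}-\hat\beta=\mathbf 1$, then
under any schedule all entries of $\beta^{(k)}-\hat\beta$ are at least $\theta^k$. Since
$A\succeq\delta I$ and $\|e_0\|^2=\delta p$, we obtain $\|e_k\|\geqslant\theta^k\|e_0\|$.
Therefore, as $p\to\infty$ and $\delta\to0$, we have $\kappa\to\infty$ and
$\NR(X,\eps)/\kappa\to\log(1/\eps)$ for each $\eps\in(0,1)$.
\end{example}

\section{LOWER BOUNDS FOR EVERY DESIGN}\label{sec:lower}

Throughout, put
\[
\psi(\eps)=\frac{1-\eps}{1+\eps}.
\]
For projections, the next lemma follows from the union bound of O'Donnell and Venkateswaran
(2022). We include a short proof for the operators needed here. Its useful feature is that the
sum involves only the initial vector.

\begin{lemma}\label{lm:union}
Let $0\preceq M_t\preceq I$ be operators on a Euclidean space, and let $e_t=(I-M_t)e_{t-1}$
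with $\|e_0\|=1$. If $\|e_k\|\leqslant\eps<1$, then
$\sum_{t=1}^k\ip{e_0}{M_te_0}\geqslant\psi(\eps)$.
\end{lemma}

\begin{proof}
Denote the sum by $L$. Since $M_t^2\preceq M_t$,
\begin{equation}\label{drop}
\|e_{t-1}\|^2-\|e_t\|^2=\ip{e_{t-1}}{(2M_t-M_t^2)e_{t-1}}\geqslant\ip{e_{t-1}}{M_te_{t-1}}.
\end{equation}
By telescoping and the Cauchy--Schwarz inequality,
\[
1-\|e_k\|\leqslant1-\ip{e_0}{e_k}=\sum_{t=1}^k\ip{M_t^{1/2}e_0}{M_t^{1/2}e_{t-1}}
\leqslant\{L(1-\|e_k\|^2)\}^{1/2}.
\]
Thus $L\geqslant\psi(\|e_k\|)\geqslant\psi(\eps)$.
\end{proof}

For schedules that depend on the response, we need a single vector on which every admissible
$M(w)$ is small. The following constant measures the cost of finding one.

\begin{definition}\label{def:K}
For an integer $\nu\geqslant0$, let $K_\nu$ be the least constant such that
\[
\E\,B(\gamma)\leqslant K_\nu\max\{B(g):\ g\in\cS,\ \|g\|_\infty\leqslant1\}
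\]
for every $m$, every subspace $\cS\subset\R^m$ of codimension at most $\nu$, every positive
semidefinite quadratic form $B$ on $\cS$, and every centered Gaussian vector $\gamma$ in $\cS$
with $\max_j\E\gamma_j^2\leqslant1$.
\end{definition}

The little Grothendieck inequality, with its optimal constant, is the statement that
$K_0=\pi/2$ (Grothendieck 1953; Nesterov 1998; see Alon and Naor 2006 for optimality).

\begin{theorem}\label{th:lower}
For every $X$, with $\nu=p-\mathrm{rank}(X)$, and every $\eps\in[0,1)$,
\[
\ND(X,\eps)\geqslant\psi(\eps)\,\kappa(X),\qquad
\NR(X,\eps)\geqslant\psi(\eps)\,\kappa(X)/K_\nu .
\]
\end{theorem}

\begin{proof}
The number $\lambda_{\min}(M)$ is the minimum of $\tr(YM)$ over operators $Y\succeq0$ on $\cH$
with $\tr Y=1$. By (\ref{kappa}) and the minimax theorem, one such $Y$ satisfies
\begin{equation}\label{dual}
\tr\big(YM(w)\big)=\sum_{j=1}^pw_j\,x_j'Yx_j\leqslant1/\kappa
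\quad\text{for all admissible }w.
\end{equation}
Suppose that the product $G$ in (\ref{prod}) has operator norm at most $\eps$. Apply
Lemma~\ref{lm:union} in the space of matrices with the Frobenius norm, with initial vector
$Y^{1/2}$ and with each $M(w^{(t)})$ acting by left multiplication. Since
$\|GY^{1/2}\|_F\leqslant\eps$, (\ref{dual}) gives $k/\kappa\geqslant\psi(\eps)$.

For the second bound, take $\zeta>0$ and set $\sigma_j=(x_j'Yx_j+\zeta)^{1/2}$. The map
$e\mapsto(\ip{x_j}{e}/\sigma_j)_{j\leqslant p}$ is an isomorphism from $\cH$ onto a subspace
$\cS\subset\R^p$ of codimension $\nu$. Let $B$ be the image of the form $\|e\|^2$, and let
$\gamma$ be the image of a $N(0,Y)$ vector. Then $\E B(\gamma)=1$ and
$\E\gamma_j^2\leqslant1$. Definition~\ref{def:K} supplies $e\in\cH$ with
$\|e\|^2\geqslant1/K_\nu$ and $|\ip{x_j}{e}|\leqslant\sigma_j$ for all $j$. These vectors stay
bounded as $\zeta\to0$. A limit point $e$ satisfies $\ip{x_j}{e}^2\leqslant x_j'Yx_j$, so by
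(\ref{dual}),
\[
\ip{e}{M(w)e}\leqslant1/\kappa\leqslant(K_\nu/\kappa)\|e\|^2
\quad\text{for all admissible }w.
\]
Lemma~\ref{lm:union} with $e_0=e/\|e\|$ now shows that any successful schedule has
$kK_\nu/\kappa\geqslant\psi(\eps)$.
\end{proof}

\begin{remark}
The matrix $Y$ does not depend on the schedule. If $e_0\sim N(0,Y)$, then $\E\|e_0\|^2=1$, and
every random schedule independent of $e_0$ has
$\E\|e_k\|^2\geqslant\{(\kappa-k)/(\kappa+k)\}^2$ for $k\leqslant\kappa$. Randomization
therefore does not evade the first bound.
\end{remark}

\begin{theorem}\label{th:K}
Every $K_\nu$ is finite, and $K_\nu=(2+o(1))\log\nu$ as $\nu\to\infty$.
\end{theorem}

Theorem~\ref{th:K} is proved in the Appendix. It shows that, at a fixed accuracy, a bounded
number of aliasing relations permits only a bounded speedup, however large $p$ is.

\section{ATTAINING THE LOWER BOUNDS}\label{sec:attain}

\begin{theorem}\label{th:sharp}
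Fix $\eps\in(0,1)$.\\
(i) There is a sequence of designs of full column rank with $\kappa(X)\to\infty$ and
$\ND(X,\eps)/\kappa(X)\to\psi(\eps)$.\\
(ii) For each $\nu\geqslant0$, there is a sequence of designs with $p-\mathrm{rank}(X)=\nu$,
$\kappa(X)\to\infty$ and $\NR(X,\eps)/\kappa(X)\to\psi(\eps)/K_\nu$.\\
Both statements remain true if all weights are required to be positive.
\end{theorem}

The equality case of Lemma~\ref{lm:union} guides the construction. It calls for the same
decrease of $\|e_t\|^2$ at every iteration, whereas a fixed completion gives large decreases
first and small ones later. We even out the decreases by storing part of the error in an
auxiliary plane. We do this first for an idealized system, and then realize that system by a
design.

Let $\cV$ be a Euclidean space, and let $v_1,\ldots,v_q\in\cV$ be vectors whose differences
span $\cV$. Let $\Pi$ be a plane orthogonal to $\cV$, with a unit vector $g\in\Pi$. For $H>0$
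and $i\ne j$, put
\[
u_{ij}=(v_i-v_j)/2,\qquad \tilde u_{ij}=u_{ij}+(i-j)Hg .
\]
We use two kinds of linear contraction of $\cV\oplus\Pi$. A \emph{flow} of duration $\tau>0$ is
a map $\exp(-2\tau\tilde u_{ij}\tilde u_{ij}')$. A \emph{turn} is the identity on $\cV$ and
equals $ba'$ on $\Pi$, for unit vectors $a,b\in\Pi$; it has duration zero. A suitable turn sends
a given vector of $\Pi$ to any vector of $\Pi$ of the same length, or to zero. A \emph{program}
is a finite product of flows and turns, and its duration is the sum of their durations.

\begin{lemma}\label{lm:ideal}
Let $e=\sum_{l=1}^L\alpha_lu_l$ be a unit vector, where each $u_l$ is one of the $u_{ij}$, the
$\alpha_l$ are positive, and $\sum_l\alpha_l=\ell$. Let $\eps\in(0,1)$ and
$\tau>\ell^2\psi(\eps)$. For every sufficiently large $H$, some program of duration at most
$\tau$ maps $e$ to $\eps e$.
\end{lemma}

\begin{proof}
By the assumption on $\tau$, we can choose
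\[
0<c_-<c_+<\frac{1+\eps}{2\ell}\quad\text{with}\quad\frac{(1-\eps)\ell}{2c_-}<\tau .
\]
Below, $C$ denotes constants that depend only on the vectors and numbers fixed so far.

We first choose a path in $\cV$. Order the terms so that $\ip{u_l}{e}$ is nonincreasing in $l$.
Let $d(s)$, $0\leqslant s\leqslant(1-\eps)\ell$, start at zero and move with velocities
$u_1,\ldots,u_L$ in turn, the $l$th leg having parameter length $(1-\eps)\alpha_l/J$. Repeat
this cycle $J$ times, so that the path ends at $(1-\eps)e$. The $\alpha$-weighted average of
the $\ip{u_l}{e}$ is $1/\ell$, so the ordering gives $\ip{e}{d(s)}\geqslant s/\ell$. Also
$\|d(s)\|\leqslant Cs$ and $\|d(s)-se/\ell\|\leqslant C/J$, whence
$\|d(s)\|^2\leqslant s^2/\ell^2+Cs/J$. Fixing $J$ large, we obtain $\sigma>0$ such that
\begin{equation}\label{surplus}
1-\|e-d(s)\|^2-2c_+s\geqslant
s\Big(\frac{1+\eps}{\ell}-2c_+-\frac CJ\Big)\geqslant\sigma s
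\end{equation}
along the whole path. Since $\ip{u_1}{e}\geqslant1/\ell>c_+$, there is $s_0>0$, smaller than
the parameter length of the first leg, such that
\begin{equation}\label{early}
\ip{u_1}{e-d(s)}>c_+\quad\text{for }s\leqslant s_0 .
\end{equation}
None of these choices depends on $H$.

We now make the state $z=e-d(s)+\pi$, with $\pi\in\Pi$, follow this path from $z=e$. On a leg
with velocity $u$, run the flow of the corresponding vector $\tilde u=u+hg$, where
$|h|\geqslant H$. Put $c=\ip{\tilde u}{z}$. During the flow, $s$ increases at rate $2c$ per
unit of duration, and
\begin{equation}\label{ode}
\frac{dz}{ds}=-\tilde u,\qquad \frac{d\|z\|^2}{ds}=-2c,\qquad
\frac{dc}{ds}=-\|\tilde u\|^2 .
\end{equation}
Initially $c>c_+$. Whenever $c$ falls to $c_-$, and whenever a new leg begins, apply a turn
that preserves $\|\pi\|$ and resets $c$ to $c_+$. Since $c=\ip{u}{e-d(s)}+h\ip{g}{\pi}$, such a
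turn exists provided that
\begin{equation}\label{feasible}
|h|\,\|\pi\|\geqslant|c_+-\ip{u}{e-d(s)}| .
\end{equation}

We verify (\ref{feasible}) at each reset in order. At a reset with $s\leqslant s_0$, we have
$h\ip{g}{\pi}=c_--\ip{u_1}{e-d(s)}$, and (\ref{early}) gives (\ref{feasible}). Consider a reset
with $s>s_0$. By (\ref{ode}), $c$ has exceeded $c_+$ only on an initial parameter interval of
length at most $C/H^2$, and on that interval $c\leqslant C$. Hence
$\|z\|^2\geqslant1-2c_+s-C/H^2$, and (\ref{surplus}) yields
\[
\|\pi\|^2=\|z\|^2-\|e-d(s)\|^2\geqslant\sigma s_0-C/H^2 .
\]
The right side of (\ref{feasible}) is at most $C$, so (\ref{feasible}) holds for large $H$.

Successive resets within a leg are a parameter distance $(c_+-c_-)/\|\tilde u\|^2$ apart, so
there are finitely many. Since $c\geqslant c_-$ during all flows, the total duration is at most
$(1-\eps)\ell/(2c_-)<\tau$. A last turn sends $\pi$ to zero and leaves $\eps e$.
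\end{proof}

Let $P_{\cV}$ denote the orthogonal projection onto $\cV$.

\begin{lemma}\label{lm:real}
Fix $H$, a number $\zeta>0$, and finitely many programs of duration at most $\tau$. There is a
constant $C$ such that, for every sufficiently small $\eta>0$, some design $X$ with
$\cH\supset\cV\oplus\Pi$ has the following properties.\\
(i) $p-\mathrm{rank}(X)=q-1-\dim\cV$.\\
(ii) $\kappa(X)\geqslant\E\|\xi\|^2/\eta$ for every random vector $\xi\in\cV$ with
$\max_j\E\ip{v_j}{\xi}^2\leqslant1$.\\
(iii) For each of the given programs $G$, some schedule of length at most $\tau/\eta+C$ has its
product (\ref{prod}) within $\zeta$ of $GP_{\cV}$ in operator norm.
\end{lemma}

\begin{proof}
All the maps involved are contractions, so approximation errors in the factors of a product
add. It suffices to approximate $P_{\cV}$, each turn and each flow to a small fixed tolerance.

Consider a turn $ba'$, and let $\phi$ be the angle from $a$ to $b$. In $\Pi$, project
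successively onto $J+1$ equally spaced lines, beginning with that of $a$ and ending with that
of $b$. The product is $\cos^J(\phi/J)\,ba'$, which tends to $ba'$ as $J\to\infty$. Each factor
is the coordinate step on a unit vector of $\Pi$. Fix $J$ large, and list the unit vectors
needed for all the turns as $a_1,\ldots,a_m$, enlarging the list so that $a_1,a_2$ span $\Pi$.
To each of $a_3,\ldots,a_m$, add a small nonzero multiple of its own new orthogonal direction.
This changes the finitely many products as little as we please, and makes $a_1,\ldots,a_m$ a
basis of a space $\cF\supset\Pi$ orthogonal to $\cV$. These \emph{auxiliary columns} are now
fixed, independently of $\eta$.

Let $f$ be a unit vector orthogonal to $\cV\oplus\cF$. The design consists of the auxiliary
columns and
\[
x_j=f+\sqrt\eta\,(v_j+2jHg),\qquad j=1,\ldots,q .
\]
It has $q+m$ columns and $\cH=\R f\oplus\cV\oplus\cF$, which proves (i). For admissible $w$ and
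$\xi$ as in (ii),
\[
\lambda_{\min}(M(w))\,\E\|\xi\|^2\leqslant\E\ip{\xi}{M(w)\xi}
\leqslant\eta\sum_{j=1}^qw_j=\eta\ip{f}{M(w)f}\leqslant\eta .
\]
This proves (ii).

To approximate $P_{\cV}$, repeat one admissible vector whose support is the set of auxiliary
columns. A number of iterations independent of $\eta$ brings the product close to the projection
onto $\cF^\perp$. Then take a coordinate step on $x_1$, which tends to $I-ff'$ as $\eta\to0$.

To approximate a flow of duration $\tau_0$ along $\tilde u=\tilde u_{ij}$, alternate coordinate
steps on $x_i$ and $x_j$. These columns differ by $2\sqrt\eta\,\tilde u$. Their span therefore
tends to $\mathrm{span}(f,\tilde u)$, and their angle $\phi$ satisfies
\begin{equation}\label{angle}
\sin^2\phi=4\eta\|\tilde u\|^2+O(\eta^2).
\end{equation}
A pair of steps is the identity on the orthogonal complement of this span. On the span it has
rank one and trace $\cos^2\phi$, and it tends to the projection onto $\tilde u$. By
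(\ref{angle}), the product of $\lceil\tau_0/(2\eta)\rceil$ pairs tends to
$\exp(-2\tau_0\tilde u\tilde u')(I-ff')$, which agrees with the flow on $\cV\oplus\Pi$. This
uses at most $\tau_0/\eta+2$ iterations. Summing over the factors of $G$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
By Theorem~\ref{th:lower}, only upper bounds on the two ratios are needed. Fix
$0<\zeta<\eps/3$, and put $\eps_1=\eps-3\zeta$ and $\tau=(1+2\zeta)\psi(\eps_1)$.

For (i), take $\cV=\R$, $v_1=1$ and $v_2=-1$. Lemma~\ref{lm:ideal} with $\ell=1$ gives one
program $G$ of duration at most $\tau$ with $\|GP_{\cV}\|=\eps_1$. Lemma~\ref{lm:real} with
$\xi=1$ gives designs of full column rank with $\kappa\geqslant1/\eta$ and
$\ND(X,\eps)\leqslant\tau/\eta+C$. Let $\eta\to0$ and then $\zeta\to0$.

For (ii), choose $\cS\subset\R^m$, $B$ and $\gamma$ in Definition~\ref{def:K} such that the
maximum there equals $1$ and $\E B(\gamma)\geqslant K_\nu-\zeta$. By appending zero
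coordinates, we may assume that $\cS$ has codimension exactly $\nu$. Let $q=2m$ and
\[
\cV=\Big\{(a,b)\in\R^m\times\R^m:\ a-b\in\cS,\ \sum_{j=1}^m(a_j+b_j)=0\Big\},
\]
with the Euclidean norm given by
\[
\|(a,b)\|^2=B\Big(\frac{a-b}2\Big)+\frac{\zeta}{2m}\sum_{j=1}^m(a_j^2+b_j^2).
\]
Then $\dim\cV=q-1-\nu$. Let $v_1,\ldots,v_q\in\cV$ represent the $q$ coordinate functionals in
this inner product. Their differences span $\cV$, because $\cV$ contains no nonzero constant
vector. The random vector $\xi=(\gamma,-\gamma)$ satisfies $\E\ip{v_j}{\xi}^2\leqslant1$ and
$\E\|\xi\|^2\geqslant K_\nu-\zeta$.

Suppose that $z=(a,b)\in\cV$ has $\ip{u_{ij}}{z}\leqslant1$ for all $i\ne j$. Its coordinates
have mean zero and lie in an interval of length $2$. Their mean square is then at most $1$, and
$\|(a-b)/2\|_\infty\leqslant1$. Thus $\|z\|^2\leqslant1+\zeta$. By polarity, the symmetric
convex set $\mathrm{conv}\{u_{ij}\}$ contains the ball of radius $(1+\zeta)^{-1/2}$. Every unit
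vector of $\cV$ therefore has a representation as in Lemma~\ref{lm:ideal} with
$\ell^2\leqslant1+\zeta$.

Take a finite $\zeta$-net of the unit sphere of $\cV$. For one large $H$, each net point $e$
has a program of duration at most $\tau$ that maps it to $\eps_1e$. Apply Lemma~\ref{lm:real}
to these programs. Given $e_0\in\cH$, use the schedule of a net point nearest to the direction
of $P_{\cV}e_0$, or any of them if $P_{\cV}e_0=0$. Since programs are contractions, the final
error is at most $(\eps_1+2\zeta)\|e_0\|$. Hence
\[
\frac{\NR(X,\eps)}{\kappa(X)}\leqslant\frac{\tau+C\eta}{K_\nu-\zeta}.
\]
Again let $\eta\to0$ and then $\zeta\to0$.

In both parts, finitely many schedules achieve accuracy $\eps-\zeta$. Positive admissible
vectors are dense among all admissible vectors, so nearby schedules with positive weights
achieve accuracy $\eps$.
\end{proof}

\section{TERMINATING IN FINITELY MANY ITERATIONS}\label{sec:finite}

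The designs in Theorem~\ref{th:sharp} depend on $\eps$. If we give up the sharp constant, a
single design can dispense with the factor $\log(1/\eps)$ for all $\eps$ at once.

Write the points of $\R^4$ as $(a,b,c,r)$, let $f$ be a unit vector orthogonal to $\R^4$, and
put $u=(1,\,0.1,\,0,\,0.01)$. For $0<\eta\leqslant1/2$, let $X_\eta$ be the nonsingular
$5\times5$ design with columns
\[
x_{1,2}=f\pm\sqrt\eta\,u,\qquad x_{3,4}=(0,\sqrt3/2,\pm1/2,0),\qquad x_5=(0,0,0,1).
\]

\begin{theorem}\label{th:finite}
There is an absolute constant $C$ such that
\[
1/\eta\leqslant\kappa(X_\eta)\leqslant\ND(X_\eta,0)\leqslant C/\eta .
\]
In particular, one schedule, in which zero weights are allowed, computes $\hat\beta$ exactly
for all responses in at most $C\kappa(X_\eta)$ iterations.
\end{theorem}

\begin{proof}
For admissible $w$, the quadratic form of $M(w)$ at $(1,0,0,0)$ is
$\eta(w_1+w_2)=\eta\ip{f}{M(w)f}\leqslant\eta$. This gives the first inequality, and
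Theorem~\ref{th:lower} gives the second.

The weights $w_1=w_2=\theta/2$, with $0\leqslant\theta\leqslant1$ and all other weights zero,
are admissible and give $M=\theta(ff'+\eta uu')$. One iteration with $\theta=1$ removes the
$f$ component. The following maps of $\R^4$ are then available.

(a) The map $I-tuu'/\|u\|^2$, for $0\leqslant t<1$, is an exact product of at most
$1+\eta^{-1}\log\{1/(1-t)\}$ iterations of the above kind. Such a map takes $z$ to
$z-\alpha u$ whenever $\alpha\ip{u}{z-\alpha u}>0$.

(b) The coordinate step on $x_5$ sets $r=0$.

(c) Alternating coordinate steps on $x_3$ and $x_4$ make $(b,c)$ as small as desired. One pair
of them takes $(b,0)$ to $(-b/8,-\sqrt3\,b/8)$.

(d) If $|c|<b/\sqrt3$, one iteration sends $(b,c)$ to zero. Indeed, $v=(0,b,c,0)$ then equals
$z_3x_3+z_4x_4$ with $z_3,z_4>0$. The weights $w_j=z_j/\ip{x_j}{v}\in(0,1)$, $j=3,4$, give
$Mv=v$. The other eigenvalue of $M$ on this plane is $w_3+w_4-1<1$, so they are admissible.

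We claim that each vector of $\R^4$ is annihilated by a finite product of these maps. Starting
from $(1,0,0,0)$, proceed as follows.
\begin{center}
\begin{tabular}{l|rrr|l}
operation & $a$ & $b$ & $r$ & $\ip{u}{z}$ afterwards\\ \hline
subtract $0.98u$ & $0.02$ & $-0.098$ & $-0.0098$ & $>0.01$\\
one pair in (c) & $0.02$ & $0.01225$ & $-0.0098$ & \\
subtract $0.0201u$ & $-0.0001$ & $0.01024$ & $-0.010001$ & $>0.0008$
\end{tabular}
\end{center}
Both subtractions are allowed by (a). Next use (c) to make $|b|,|c|<10^{-6}$, and add
$0.0001u$. This gives $a=0$, $r=-0.01$, $|b-10^{-5}|<10^{-6}$ and $\ip{u}{z}<0$, so the
addition is also allowed by (a). Now (d) and (b) produce zero. All the inequalities used are
strict, so the procedure also works from $(1,b,c,0)$ with $b$ and $c$ small.

By (b), (c) and homogeneity, the claim follows for every vector with $a\ne0$. If $a=0$, apply
(b) and a coordinate step on $x_3$. The result either vanishes or has $b\ne0$. In the latter
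case $\ip{u}{z}\ne0$, and (a) makes $a\ne0$. This proves the claim.

Take a product of the maps (a)--(d) of least rank. If its range contained a nonzero vector,
annihilating that vector would lower the rank. Hence the product is zero. The maps (a)--(d) do
not depend on $\eta$, so one fixed product serves for all $\eta$, and it takes at most $C/\eta$
iterations.
\end{proof}

\section{PENALTIES AND OVER-RELAXATION}\label{sec:ext}

Consider the objective $\|y-X\beta\|^2+\sum_jP_j(\beta_j)$. An OEM iteration with weights $w$
first computes the unpenalized update $b$, and then takes $\beta_j$ to minimize
$(\beta_j-b_j)^2+w_jP_j(\beta_j)$. Xiong, Dai, and Qian (2011) show that, for a fixed
completion with scalar $D$, the rate for the lasso is no worse than that for ordinary least
squares. For the worst response, the iteration counts are no better.

\begin{proposition}\label{pr:pen}
Let each $P_j$ be a fixed Lipschitz function, as for the lasso, SCAD and MCP with fixed tuning
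parameters, and let $\beta^{(0)}=0$. If $k<\NR(X,\eps)$, there is a response for which every
schedule of length $k$ gives
\[
\|X(\beta^{(k)}-\tilde\beta)\|>\eps\|X\tilde\beta\|
\]
for every minimizer $\tilde\beta$ of the penalized objective. If $k<\ND(X,\eps)$, then each
schedule of length $k$ has such a response.
\end{proposition}

\begin{proof}
Here $C$ depends only on $X$ and the Lipschitz constants. Admissible weights are bounded, so a
penalized update differs from the unpenalized one by at most $C$. The maps $I-M(w)$ are
contractions, so after $k$ iterations the two vectors of fitted values differ by at most $Ck$.
Put $d=X(\hat\beta-\tilde\beta)$, and let $X^+$ be the Moore--Penrose inverse. Comparing the
objective at $\tilde\beta$ and at $\tilde\beta+X^+d$ gives $\|d\|^2\leqslant C\|d\|$, so
$\|d\|\leqslant C$.

If $k<\NR(X,\eps)$, compactness of the set of schedules gives a unit vector $e_0$ and $\zeta>0$
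such that all unpenalized schedules have $\|e_k\|\geqslant\eps+\zeta$. For $y=-te_0$, the
penalized error is at least $t(\eps+\zeta)-C(k+1)$, while $\|X\tilde\beta\|\leqslant t+C$. Take
$t$ large. The second statement follows in the same way, with $e_0$ chosen after the schedule.
\end{proof}

Over-relaxation changes the sharp constants by an explicit factor. For $\omega\in[1,2)$, define
$\ND^\omega$ and $\NR^\omega$ as before, but allow all $w\geqslant0$ with
$M(w)\preceq\omega I$. The definition of $\kappa$ is unchanged.

\begin{proposition}\label{pr:relax}
For each fixed $\omega\in[1,2)$, Theorems~\ref{th:lower} and~\ref{th:sharp} hold for
$\ND^\omega$ and $\NR^\omega$, with $\psi(\eps)$ replaced by $\psi(\eps)(2-\omega)/\omega$.
\end{proposition}

\begin{proof}
The right side of (\ref{drop}) acquires the factor $2-\omega$, so Lemma~\ref{lm:union} gives
$L\geqslant(2-\omega)\psi(\eps)$. The bound in (\ref{dual}) becomes $\omega/\kappa$. The lower
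bounds follow.

In the construction, only the approximation of a flow changes. Multiply the weights of the
alternating steps on $x_i$ and $x_j$ by $\omega$. On the span of these columns, a pair of steps
has determinant $(1-\omega)^2$ and trace $1+(1-\omega)^2-\omega^2\sin^2\phi$. As $\eta\to0$, it
tends to the map with eigenvalue $(1-\omega)^2<1$ on $f$ and eigenvalue $1$ on $\tilde u$. Its
spectral projections therefore converge, and its larger eigenvalue is
$1-(1+o(1))\,\omega\sin^2\phi/(2-\omega)$. By (\ref{angle}), a flow of duration $\tau_0$ is
obtained in the limit from $\lceil\tau_0(2-\omega)/(2\omega\eta)\rceil$ pairs.
\end{proof}

\section{DISCUSSION}\label{sec:disc}

At any fixed accuracy, one well-scaled completion of a full-rank design is within a constant
factor of every rule for re-orthogonalizing it. To halve the error, for instance, the best
fixed completion needs about $\kappa\log2$ iterations, and no rule can guarantee fewer than
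$2\kappa/(3\pi)$. For large $\kappa$, the ratio of these counts is below $3.3$. At high
accuracy the gain depends on the design. It is negligible in Example~\ref{ex:nogain} and
unbounded in Theorem~\ref{th:finite}.

The results concern the worst response, and they count iterations. A coordinate step costs less
than a full OEM step, so they do not compare running times. They also rely on the bound on
$M(w)$ that comes from the missing-data interpretation. Proposition~\ref{pr:relax} shows how
the lower bounds weaken as that bound is relaxed. They do not cover extrapolation or momentum,
and conjugate gradients can reduce the order $\kappa$ to $\sqrt\kappa$.

The designs of Section~\ref{sec:attain} are extremal examples, and we have not estimated the
number of columns they need. We do not know whether the constants in Theorem~\ref{th:sharp}
remain attainable at $\eps=0$, or the exact value of $K_\nu$ for any $\nu\geqslant1$.

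\vspace{4mm}
\begin{center}{\large APPENDIX: PROOF OF THEOREM \ref{th:K}}\end{center}

\noindent\emph{Upper bound}. Since $K_\nu$ is nondecreasing, we may assume that $\nu$ is large.
Fix $\cS$ and $B$, and let $Q$ be the maximum in Definition~\ref{def:K}. The covariance
matrices permitted there form a compact set. Let $\gamma$ maximize $\E B(\gamma)$, and denote
this maximum by $A$.

Put $T=(2\log\nu)^{1/2}$. Let $\bar\gamma$ be obtained by clipping each coordinate of $\gamma$
to $[-T,T]$, and let $r=\gamma-\bar\gamma$. For a standard normal variable $Z$,
\[
\E|r_j|\leqslant\E(|Z|-T)_+\leqslant T^{-2}e^{-T^2/2}=(\nu T^2)^{-1}.
\]
By Auerbach's lemma, $\cS^\perp$ has a basis $(a_i)$ with $\|a_i\|_1=1$ in which the
coordinates of every $a\in\cS^\perp$ are at most $\|a\|_1$ in absolute value. It has at most
$\nu$ elements. By duality,
\[
\min_{s\in\cS}\|r-s\|_\infty=\max\{\ip{a}{r}:\ a\in\cS^\perp,\ \|a\|_1\leqslant1\}
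\leqslant R,\qquad\text{where }R=\sum_i|\ip{a_i}{r}| .
\]
We have $\E R\leqslant T^{-2}$. Let $c$ be the vector of least Euclidean norm with
$r-c\in\cS$ and $\|c\|_\infty\leqslant R$. Define $g=\bar\gamma+c=\gamma-(r-c)$ if
$R\leqslant1$, and $g=0$ otherwise. Then $g\in\cS$ and $\|g\|_\infty\leqslant T+1$, so
$B(g)\leqslant(T+1)^2Q$. The Markov and Cauchy--Schwarz inequalities give, for every $j$,
\[
\{\E(\gamma_j-g_j)^2\}^{1/2}\leqslant\{\E(|Z|-T)_+^2\}^{1/2}+T^{-1}+(3T^{-2})^{1/4}.
\]
Denote the right side by $\theta_\nu$. It depends only on $\nu$ and tends to zero.

Let $\Lambda$ be the orthogonal projection in $L^2$ onto the linear span of the coordinates of
$\gamma$, applied to each coordinate of a random vector. It commutes with linear functionals.
Hence $\Lambda g\in\cS$ almost surely, and $\E B(\Lambda g)\leqslant\E B(g)$ because $B$ is a
sum of squares of linear functionals. The vector $\gamma-\Lambda g=\Lambda(\gamma-g)$ is a
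centered Gaussian vector in $\cS$ whose coordinates have variance at most $\theta_\nu^2$. By
the choice of $\gamma$, $\E B(\gamma-\Lambda g)\leqslant\theta_\nu^2A$. The triangle inequality
now yields
\[
\sqrt A\leqslant(T+1)\sqrt Q+\theta_\nu\sqrt A .
\]
Therefore $K_\nu\leqslant(T+1)^2/(1-\theta_\nu)^2=(2+o(1))\log\nu$.

\medskip
\noindent\emph{Lower bound}. Fix $\zeta\in(0,1)$, and put $d=\lceil\log^2\nu\rceil$, $m=\nu+d$
and $t=\{2(1-\zeta)\log\nu\}^{1/2}$. Let $a_1,\ldots,a_m$ be independent $N(0,I_d)$ vectors.
With probability tending to one, they span $\R^d$ and
$b:=\max_j\|a_j\|=(1+o(1))\sqrt d$. For a fixed unit vector $z$ and large $\nu$,
\[
\mathrm P\Big(\max_j|\ip{a_j}{z}|\leqslant t\Big)
\leqslant\exp\{-m\,\mathrm P(|Z|>t)\}\leqslant\exp(-\nu^{\zeta/2}).
\]
The unit sphere has a $(1/d)$-net with at most $(3d)^d$ points. A union bound over this net
shows that, with probability tending to one, every unit vector $z$ satisfies
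$\max_j|\ip{a_j}{z}|\geqslant t-b/d$.

Fix vectors with these properties. The subspace
$\cS=\{(\ip{a_j}{z})_{j\leqslant m}:z\in\R^d\}$ has codimension $\nu$. Let $B$ take the value
$\|z\|^2$ at the image of $z$, and let $\gamma$ be the image of a $N(0,b^{-2}I_d)$ vector. Then
$\E\gamma_j^2\leqslant1$ and $\E B(\gamma)=1-o(1)$, while the maximum in
Definition~\ref{def:K} is at most $(t-b/d)^{-2}$. Thus
$K_\nu\geqslant(2-2\zeta-o(1))\log\nu$, and $\zeta$ is arbitrary. \qed

\vspace{6mm}
\begin{center}{\large REFERENCES}\end{center}

\begin{description}

\item Aharonov, Y. and Vardi, M. (1980), ``Meaning of an Individual `Feynman Path','' \textit{Physical Review D}, 21, 2235--2240.

\item Alon, N. and Naor, A. (2006), ``Approximating the Cut-Norm via Grothendieck's Inequality,'' \textit{SIAM Journal on Computing}, 35, 787--803.

\item Chouzenoux, E., Pesquet, J.-C. and Repetti, A. (2014), ``Variable Metric Forward--Backward Algorithm for Minimizing the Sum of a Differentiable Function and a Convex Function,'' \textit{Journal of Optimization Theory and Applications}, 162, 107--132.

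\item Fessler, J. A. and Hero, A. O. (1994), ``Space-Alternating Generalized Expectation-Maximization Algorithm,'' \textit{IEEE Transactions on Signal Processing}, 42, 2664--2677.

\item Forsythe, G. E. and Straus, E. G. (1955), ``On Best Conditioned Matrices,'' \textit{Proceedings of the American Mathematical Society}, 6, 340--345.

\item Gao, J. (2015), ``Quantum Union Bounds for Sequential Projective Measurements,'' \textit{Physical Review A}, 92, 052331.

\item Gao, W., Chu, Y.-C., Ye, Y. and Udell, M. (2024), ``Gradient Methods with Online Scaling,'' arXiv:2411.01803.

\item Grothendieck, A. (1953), ``R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques,'' \textit{Boletim da Sociedade de Matem\'atica de S\~ao Paulo}, 8, 1--79.

\item Healy, M. J. R. and Westmacott, M. H. (1956), ``Missing Values in Experiments Analysed on Automatic Computers,'' \textit{Journal of the Royal Statistical Society, Ser.\ C}, 5, 203--206.

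\item Kopeck\'a, E. and M\"uller, V. (2014), ``A Product of Three Projections,'' \textit{Studia Mathematica}, 223, 175--186.

\item Kunstner, F., Portella, V. S., Schmidt, M. and Harvey, N. (2023), ``Searching for Optimal Per-Coordinate Step-Sizes with Multidimensional Backtracking,'' \textit{Advances in Neural Information Processing Systems}, 36.

\item Meng, X.-L. and van Dyk, D. (1997), ``The EM Algorithm: An Old Folk-Song Sung to a Fast New Tune,'' \textit{Journal of the Royal Statistical Society, Ser.\ B}, 59, 511--567.

\item Nemirovski, A., Roos, C. and Terlaky, T. (1999), ``On Maximization of Quadratic Form over Intersection of Ellipsoids with Common Center,'' \textit{Mathematical Programming}, 86, 463--473.

\item Nesterov, Yu. (1998), ``Semidefinite Relaxation and Nonconvex Quadratic Optimization,'' \textit{Optimization Methods and Software}, 9, 141--160.

\item Nutini, J., Schmidt, M., Laradji, I., Friedlander, M. and Koepke, H. (2015), ``Coordinate Descent Converges Faster with the Gauss--Southwell Rule Than Random Selection,'' \textit{Proceedings of the 32nd International Conference on Machine Learning}, 1632--1641.

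\item O'Donnell, R. and Venkateswaran, R. (2022), ``The Quantum Union Bound Made Easy,'' \textit{Symposium on Simplicity in Algorithms}, 314--320.

\item Qu, Z., Gao, W., Hinder, O., Ye, Y. and Zhou, Z. (2022), ``Optimal Diagonal Preconditioning,'' arXiv:2209.00809.

\item Sun, R. and Ye, Y. (2021), ``Worst-Case Complexity of Cyclic Coordinate Descent: $O(n^2)$ Gap with Randomized Version,'' \textit{Mathematical Programming}, 185, 487--520.

\item Xiong, S., Dai, B. and Qian, P. Z. G. (2011), ``OEM for Least Squares Problems,'' arXiv:1108.0185.

\end{description}
\end{document}
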